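# Minimax Rates for Average Treatment Effects under a Single-Index Propensity Score with Unbounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately average treatment effects can be estimated in the model of Huang, Gao and Oka (2022). There the propensity score depends on one index with unbounded support, and the link has $r$ derivatives that are square integrable against the Gaussian weight. We take a fixed number of sub-Gaussian covariates with scale $\sigma$, and outcomes restricted only by a moment of order $q\ge2$. We find the exact minimax rate, including its logarithm, for the average treatment effect under strict overlap and for its variance-weighted version. The root-$N$ rate is attainable if and only if $\sigma^2\le2r(1-2/q)$. Knowing that the covariates are normal leaves this threshold unchanged for the first parameter and doubles it for the second, whose boundary case we leave open. In particular, with standard normal covariates and square integrable outcomes, no estimator is root-$N$ consistent at every law in the model, for any finite $r$.

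## 1 Introduction

Observational evaluations of a program usually adjust for selection through the propensity score. A single-index model for the score avoids both a parametric link and a high-dimensional smoother, and it needs no model for the outcome. Liu, Ma and Wang (2018) and Sun, Yan and Li (2021) estimate the average treatment effect (ATE) this way under boundedness conditions.

Huang, Gao and Oka (2022), henceforth HGO, set out to remove those conditions. They place the link and $r$ of its derivatives in the Gaussian $L^2$ space and expand it in Hermite polynomials. They state root-$N$ limits for the ATE and for the variance-weighted ATE of Angrist (1998), asking only finite variance of the outcome. Their proofs bound the index density by a multiple of the standard normal density, while their simulations include Cauchy covariates. This leaves open which tails the smoothness condition can support.

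In this paper we answer that question. Let the covariates have fixed dimension and sub-Gaussian tails with scale $\sigma$, and let the outcomes have $q\ge2$ moments. Assume strict overlap for the ATE, and a denominator bounded away from zero for the weighted ATE. For both parameters, the minimax mean absolute error is of exact order

$$
N^{-1/2}+\big\{N(\log N)^{3/2-1/(4r)}\big\}^{-\gamma},\qquad \gamma=\frac{2r(1-1/q)}{2r+\sigma^2}.
$$

With bounded outcomes, the root-$N$ rate therefore survives up to $\sigma^2=2r$, without a density or an identified index. With only two moments it is never attainable, although it is when the covariates are bounded. If the covariates are known to be normal, the exponent for the ATE is still $\gamma$, but that for the weighted ATE improves to

$$
\gamma_\omega=\frac{4r(1-1/q)}{4r+\sigma^2}.
$$

The weighted parameter can thus be polynomially easier to estimate even under strict overlap.

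These results add to the literature on the limits of semiparametric estimation. Khan and Tamer (2010) obtain slow rates from a lack of overlap, which plays no part here. Robins et al. (2008, 2009) study Hölder classes on compact supports. Wang and Shah (2024), Gu et al. (2026) and Gu (2026) show, in sparse or black-box models, that one learnable nuisance function gives an error of $N^{-1/2}$ plus its squared estimation error. Nickl and Pötscher (2007) compute entropies of weighted smoothness classes. The closest work is Zeng et al. (2024), on a covariate with $K$ categories. They prove a lower bound $K/(N\log N)$ for the ATE and an upper bound $K/N+N^{-1/2}$, and they find a faster rate for the weighted ATE when the covariate law is known. Our lower bounds place a problem of their kind in the tail of the index. The upper bound must then gain the logarithm when there are no categories and the index is unknown.

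We gain it by matching on the index with signed Laguerre weights, which emulate a sample $\log N$ times larger. Signed nearest-neighbour weights appear in Berrett, Samworth and Yuan (2019) and Okuno and Shimodaira (2020). Logarithmic gains from polynomials, and the dual moment-matching bounds, are familiar from Jiao et al. (2015) and Wu and Yang (2016). To our knowledge, the rates and thresholds above are new.

Section 2 sets out the model, Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. Appendix A proves the main theorem, Appendix B collects preliminary facts, and Appendix C contains the other proofs.

## 2 Model and Identification

### 2.1 Setup

We observe $N$ independent copies of $(Y,X,D)$, where $X\in\mathbb R^d$, $D\in\{0,1\}$ and $Y=DY(1)+(1-D)Y(0)$. Put $\pi(X)=P(D=1\mid X)$ and $\upsilon=\pi(1-\pi)$. The parameters are

$$
\Delta=E[Y(1)-Y(0)],\qquad \Delta_\omega=\frac{E[\upsilon(X)\{Y(1)-Y(0)\}]}{E\upsilon(X)}.
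$$

Fix integers $d,r\ge1$ and constants $\sigma,L>0$, $q\in[2,\infty]$, $A\ge4$ and $\eta\in(0,1/2)$. Let $\Lambda$ be the logistic function.

**Assumption 1.** (a) $(Y(0),Y(1))$ is independent of $D$ given $X$. (b) When the target is $\Delta$, $\eta\le\pi(X)\le1-\eta$. When it is $\Delta_\omega$, we require only $E\upsilon(X)\ge\eta(1-\eta)$.

**Assumption 2.** $\pi(x)=\Lambda(g_0(x'\theta_0))$ for an unknown unit vector $\theta_0$ and an unknown link with

$$
\|g_0\|_r^2:=\sum_{j=0}^r\int g_0^{(j)}(w)^2e^{-w^2/2}\,dw\le L^2 .
$$

**Assumption 3.** (a) $P(|X'\theta|>t)\le Ae^{-t^2/(2\sigma^2)}$ for all unit $\theta$ and $t>0$. (b) $\|Y(0)\|_q\le1$ and $\|Y(1)\|_q\le1$.

Assumption 2 is the model and smoothness condition of HGO, with a bound on the norm. Assumption 3(a) allows discrete covariates. The density bound in HGO's Appendix C implies it with $\sigma=1$.

Throughout, $c,C$ denote positive constants independent of $N$, and $N$ is large. We write $\rho=1/2-1/q$.

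### 2.2 Identification of the Treatment Effects

Assumption 1 gives the standard formulas

$$
\Delta=E\frac{DY}{\pi(X)}-E\frac{(1-D)Y}{1-\pi(X)},\qquad 
\Delta_\omega=\frac{E[DY]-E[Y\pi(X)]}{E[D]-E[D\pi(X)]}.
$$

We estimate $E[DY]$ and $E[D]$ by sample means and keep the estimated denominator above $\eta(1-\eta)$. It then suffices to estimate $\tau=E[U\alpha(X)]$, with $\alpha=\varphi(\pi)$, in the following cases.

| $\varphi(\pi)$ | $U$ | $Z$ | $V$ |
|---|---|---|---|
| $\pi$ | $Y$ or $D$ | $1$ | $D$ |
| $1/\pi$ | $DY$ | $D$ | $1$ |
| $1/(1-\pi)$ | $(1-D)Y$ | $1-D$ | $1$ |

In each row $\varphi$ is convex, $\|U\|_q\le2$ and $0\le\alpha\le1/\eta$. The auxiliary variables satisfy

$$
E[V\mid X]=\alpha(X)E[Z\mid X],\qquad E[Z\mid X]\ge\eta. \tag{1}
$$

Let $\mathcal F$ be the class of scores in Assumption 2, clipped to $[\eta,1-\eta]$ in the last two rows. Estimates of $\tau$, or of its part over a region, are truncated to $[-2/\eta,2/\eta]$. Events of probability $O(1/N)$ can therefore be ignored.

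## 3 Estimation

### 3.1 Variation of the Propensity Score

The Gaussian weight lets the score oscillate faster as the index grows. The relevant quantity is

$$
k(t)=t^{1/(2r)-1}e^{t^2/(4r)}.
$$

**Lemma 1.** *If $\|g\|_r\le L$ and $t\ge1$, the total variation of $\Lambda\circ g$ on $[-t,t]$ is at most $Ck(t)$.*

Let $t_N$ be the largest solution of $k(t)=N(\log N)e^{-t^2/(2\sigma^2)}$, and put $M_N=e^{-t_N^2/(2\sigma^2)}$. Then $t_N^2\asymp\log N$ and

$$
M_N=\frac{k(t_N)}{N\log N}\asymp\big\{N(\log N)^{3/2-1/(4r)}\big\}^{-2r/(2r+\sigma^2)}. \tag{2}
$$

We shall see that confounding can be removed up to index values of about $t_N$. The remaining mass $M_N$ can carry an effect of size $M_N^{1-1/q}$.

Define the shells $S_j=\{x:j-1\le\|x\|^2<j\}$. For a large constant $\bar C$, put

$$
m_j=\bar Cj^{d/2}e^{-j/(2\sigma^2)},\qquad k_j=\bar Cje^{j/(4r)}.
$$

Lemma B.1 shows that these bound the mass of $S_j$ and the entropy of $\mathcal F$ on it.

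### 3.2 Estimation Procedure

We split $\tau$ into the parts $\tau^{\rm in}$ and $\tau^{\rm out}$ over $\|X\|^2<J$ and $\|X\|^2\ge J$. We write $P_n$ for a sample average.

The inner part is estimated by balancing, in the spirit of Hirshberg and Wager (2021) and Wang and Shah (2024). We treat the positive and negative parts of $U1\{\|X\|^2<J\}$ separately, so that in Algorithm 1 we may take $U\ge0$.

**Algorithm 1.** Take three subsamples of size $n=\lfloor N/3\rfloor$, marking the third with a tilde.

(i) From the first, let $\mathcal H$ consist of the $h\in\mathcal F$ such that, for all $j\le J$,

$$
P_n1_{S_j}(D-h)^2\le\inf_{f\in\mathcal F}P_n1_{S_j}(D-f)^2+\lambda_j,\qquad \lambda_j=C(k_jm_j\log N/N)^{1/2}.
$$

Report zero if $\mathcal H$ is empty.

(ii) With independent random signs $\xi_i$, choose $\hat v\in[0,\infty)^n$ to minimize, within $1/n$,

$$
\mathcal B(v)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\{U_i\varphi(h(X_i))-v_i\varphi(h(\tilde X_i))\}\Big|
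+E_\xi\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\xi_iv_i\varphi'(h(\tilde X_i))\Big|.
$$

(iii) Report $\sup_{h\in\mathcal H}n^{-1}\sum_i\hat v_i[\varphi(h(\tilde X_i))+\varphi'(h(\tilde X_i))\{\tilde D_i-h(\tilde X_i)\}]$.

For the outer part, let $\mathsf L_j$ be the Laguerre polynomials and let $H=\lceil c_0\log N\rceil$. Define $\kappa$ and the weights $b_l$ by

$$
\kappa(u)=e^{-u}\,\frac{\{\sum_{j<H}(H-j)\mathsf L_j(u)\}^2}{\sum_{j<H}(H-j)^2}=\sum_{l\ge0}b_l\frac{e^{-u}u^l}{l!}.
$$

On the scale of expected ranks, the distance to the next observation has density $e^{-u}$, with mean one. The signed weights replace this by the density $\kappa$, which has mean $3/(2H+1)$.

Let $\Theta_N$ be an $N^{-C_1}$-net of the unit sphere of polynomial size. To break ties, give each unit an independent uniform $\zeta\in[0,1]$ and put $W_\theta=X'\theta+N^{-C_1}\zeta$. Set $S=\{\|x\|^2\ge J\}$, $\bar\Omega=(\log N)^{C_2}$ and

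$$
\Omega_\theta=\min\{e^{\chi(t_N^2-W_\theta^2)_+},\bar\Omega\},\qquad \Omega_{\theta\vartheta}=1_S\min(\Omega_\theta,\Omega_\vartheta).
$$

The constants $c_0,C_1,C_2,\chi$ are chosen in Appendix C.

**Algorithm 2.**

(i) Take an evaluation sample of size $n\asymp N$ and two reference samples of independent Poisson$(n)$ sizes. From each reference sample compute

$$
\hat\alpha_\theta(w)=\sum_{i:W_{\theta i}>w}V_i\,b_{R_i(w)},\qquad R_i(w)=\#\{l:Z_l=1,\ w<W_{\theta l}<W_{\theta i}\}.
$$

(ii) Evaluate the two copies $\hat\alpha^{(1)}_\theta,\hat\alpha^{(2)}_\theta$ at $W_\theta$, and put $\ell_\theta=Z\hat\alpha_\theta^{(1)}\hat\alpha_\theta^{(2)}-2V\hat\alpha_\theta^{(1)}$. On the evaluation sample compute

$$
\hat\tau_\theta=P_n[1_SU\hat\alpha_\theta^{(1)}],\qquad \hat\Gamma_{\theta\vartheta}=P_n[\Omega_{\theta\vartheta}(\ell_\theta-\ell_\vartheta)].
$$

(iii) Repeat on a fixed number of disjoint subsamples and take medians. Report $\hat\tau_{\hat\theta}$, where $\hat\theta$ minimizes $\max_{\vartheta\in\Theta_N}\hat\Gamma_{\theta\vartheta}$ over $\Theta_N$.

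Step (iii) is a tournament of pairwise comparisons, as in Birgé (2006). With $n/N$ small enough, the data run out with exponentially small probability.

## 4 Asymptotic Properties

We first bound the errors of the two algorithms.

**Lemma 2.** *Under Assumptions 1–3, if $Nm_j\ge\log N$ for all $j\le J$, Algorithm 1 satisfies*

$$
E|\hat\tau^{\rm in}-\tau^{\rm in}|\le\frac C{\sqrt N}\Big[1+\sum_{j\le J}m_j^{\rho}k_j^{1/2}\Big(\frac{k_j\log N}{Nm_j}\Big)^{\rho/4}\Big].
$$

**Lemma 3.** *Let Assumptions 1–3 hold with $\sigma^2\ge2r(1-2/q)$, and let $J=\lceil t_N^2-C_0\log\log N\rceil$ for a fixed $C_0$. With suitable constants, Algorithm 2 satisfies $E|\hat\tau^{\rm out}-\tau^{\rm out}|\le C(N^{-1/2}+M_N^{1-1/q})$.*

Let $\mathcal R_N(\Delta)=\inf_{\hat\Delta}\sup E|\hat\Delta-\Delta|$, where the supremum is over all laws satisfying Assumptions 1–3. Let $\mathcal R_N^G(\Delta)$ be the same risk when $X\sim N(0,\sigma^2I_d)$ is imposed as well. Define both risks for $\Delta_\omega$ in the same way.

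**Theorem 1.** *Under Assumptions 1–3,*

$$
\mathcal R_N(\Delta)\asymp\mathcal R_N(\Delta_\omega)\asymp N^{-1/2}+\big\{N(\log N)^{3/2-1/(4r)}\big\}^{-\gamma}.
$$

*Each risk is $O(N^{-1/2})$ if and only if $\sigma^2\le2r(1-2/q)$.*

The two parameters separate once the covariate law is known.

**Theorem 2.** *Under Assumptions 1–3 with $X\sim N(0,\sigma^2I_d)$:*

(a) $c\{N^{-1/2}+N^{-\gamma}e^{-C\sqrt{\log N}}\}\le\mathcal R_N^G(\Delta)\le C\{N^{-1/2}+N^{-\gamma}\}$;

(b) $c\{N^{-1/2}+N^{-\gamma_\omega}(\log N)^{-C}\}\le\mathcal R_N^G(\Delta_\omega)\le C\{N^{-1/2}+N^{-\gamma_\omega}(\log N)^{C}\}$.

Thus the root-$N$ rate is attainable for $\Delta_\omega$ if $\sigma^2<4r(1-2/q)$, and unattainable if $\sigma^2>4r(1-2/q)$.

The statements of HGO concern a fixed law. The obstruction is present in that sense too. The argument follows Ritov and Bickel (1990).

**Theorem 3.** *For every sequence of estimators $\hat\Delta_N$, there is one law satisfying Assumptions 1–3, with $X\sim N(0,\sigma^2I_d)$ and a bounded, infinitely differentiable link, under which $N^{\gamma'}(\hat\Delta_N-\Delta)$ is not bounded in probability for any $\gamma'>\gamma$. The same holds for $\Delta_\omega$ with $\gamma_\omega$ in place of $\gamma$.*

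The last result concerns the covariate law of HGO's Settings 12A and 12B.

**Proposition 1.** *Let $X$ have independent standard Cauchy coordinates. Under Assumptions 1 and 2, with outcomes in $[0,1]$, the minimax risk for either parameter is at least $c/\sqrt{\log N}$.*

All our lower bounds hold with $\theta_0$ known and with strict overlap.

**Remark 1.** Take standard normal covariates. With $q=2$, the rates are $N^{-r/(2r+1)+o(1)}$ for $\Delta$ and $N^{-2r/(4r+1)+o(1)}$ for $\Delta_\omega$. The root-$N$ rate returns for $\Delta$ exactly when $q\ge4r/(2r-1)$. If $\|X\|$ is bounded by a constant, Lemma 2 with fixed $J$ gives the root-$N$ rate already for $q=2$. The loss is therefore caused by the unbounded support.

**Remark 2.** We do not impose the high-level conditions on the Hermite sieve in HGO's Assumptions 3 and 4, so Theorem 3 is not a formal counterexample to their Theorem 1. It shows that smoothness, normal covariates, strict overlap and finite variance cannot replace those conditions, whatever the estimator.

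## 5 Conclusion

Gaussian-weighted smoothness controls the propensity score only up to an index value of order $\sqrt{\log N}$. Under sub-Gaussian tails, the mass beyond that value and the moments of the outcome determine the minimax rate. Our estimators use the constants of the model, and we make no claim about their computational cost or limit distribution. For a known normal design, the subpolynomial factors remain open, as does the boundary case for $\Delta_\omega$.

## Appendix A: Proof of Theorem 1

By (2), the stated rate is $N^{-1/2}+M_N^{1-1/q}$. Also, $\gamma\ge1/2$ if and only if $\sigma^2\le2r(1-2/q)$, so the last assertion follows from the rate.

**Upper bound.** Put

$$
a=\frac1{4r}+\frac1{2\sigma^2},\qquad \beta=\frac1{8r}-\frac{\rho}{2\sigma^2}.
$$

Then $at_N^2=\log N+O(\log\log N)$, and $\beta$ has the sign of $\sigma^2-2r(1-2/q)$. Take $J$ as in Lemma 3. For $j\le J$, with $C$ independent of $C_0$,

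$$
m_j^\rho k_j^{1/2}\le Cj^Ce^{\beta j},\qquad \frac{k_j\log N}{Nm_j}\le(\log N)^Ce^{-a(t_N^2-j)}.
$$

For large $C_0$ the second quantity is at most one, so Lemma 2 applies.

If $\beta<0$, the sum in Lemma 2 is bounded. We estimate $\tau^{\rm out}$ by zero, with error at most $Cm_{J+1}^{1-1/q}=N^{-\gamma+o(1)}=o(N^{-1/2})$.

If $\beta\ge0$, then $\beta+a\rho/4>0$, and the sum is at most

$$
e^{\beta t_N^2}(\log N)^{C-C_0(\beta+a\rho/4)}.
$$

Moreover $e^{\beta t_N^2}=e^{at_N^2/2}M_N^{1-1/q}\le\sqrt N(\log N)^CM_N^{1-1/q}$. For large $C_0$, the inner error is therefore at most $C(N^{-1/2}+M_N^{1-1/q})$. Lemma 3 bounds the outer error.

**Lower bound.** The term $N^{-1/2}$ follows from the two-point argument with $X\sim N(0,\sigma^2I_d)$, $g_0=0$, $Y(0)=0$ and $Y(1)\sim\text{Bernoulli}(1/2\pm cN^{-1/2})$.

For the other term, let $\theta_0=e_1$, the first coordinate vector, and let $Y(0)=0$. Put

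$$
p=\lceil2\log N\rceil,\quad \epsilon=\frac1{200Np},\quad K=\lfloor c_1k(t_N)\rfloor,\quad B=(K\epsilon)^{-1/q}.
$$

Then $K\epsilon\asymp c_1M_N$, and $K$ grows polynomially in $N$. Divide $[t_N,t_N+1/t_N]$ into $K$ equal cells with centres $w_i$. Let $u_1=u_0/2$, where $u_0$ is defined before (B.1).

For $z_i\in[1/4,4p^2]$, let $\nu_{i,z_i}$ be the measure at $X=w_ie_1$ that gives the values $(D,Y)=(1,B),(1,0),(0,0)$ the respective masses

$$
\epsilon/4,\qquad \epsilon(z_i-1/4),\qquad \epsilon(z_i+u_1).
$$

Let $\nu_0$ be the law under which $X$ is $N(0,\sigma^2I_d)$ conditioned on $\|X\|<t_N$, $D$ is a fair coin, and both potential outcomes are zero. Normalize $\nu_0+\sum_i\nu_{i,z_i}$ to a probability law. Draw the $z_i$ independently from $\mu_+$, or from $\mu_-$, of Lemma B.4.

At the $i$th atom,

$$
2\pi-1=-\frac{u_1}{2z_i+u_1}\in[-u_0,0],\qquad P(Y(1)=B\mid X)=\frac1{4z_i}.
$$

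Strict overlap holds, and (B.1) gives Assumption 2 for small $c_1$. Assumption 3(b) holds because $P(Y(1)=B)\le K\epsilon$.

By Chebyshev's inequality, the atoms have total mass at most $CK\epsilon$ with probability $1-o(1)$. Their norms are at most $t_N+1/t_N$, and $e^{-(t_N+1/t_N)^2/(2\sigma^2)}\ge cM_N$. On that event, for small $c_1$, the atoms contribute at most $e^{-t^2/(2\sigma^2)}$ to the tail probability at any $t$. The part $\nu_0$ contributes at most three times this. Thus Assumption 3(a) holds.

On the same event,

$$
\frac{\Delta}{BK\epsilon}=\frac1K\sum_i\Big(\frac12+\frac{u_1}{4z_i}\Big)+o(1),\qquad
\frac{\Delta_\omega}{BK\epsilon}=\frac1{2K}\sum_i\Big(1+\frac{u_1}{2z_i+u_1}\Big)+o(1).
$$

Each average has variance $O(1/K)$. By Lemma B.4, its means under the two priors differ by at least $c$.

Lemma B.3 applies with $\lambda=18p/200$, and its error term is at most $K2^{-p}=o(1)$. Both risks are therefore at least $cBK\epsilon\asymp M_N^{1-1/q}$. ∎

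## Appendix B: Preliminary Properties

We use symmetrization, contraction and Dudley's entropy bound as in Boucheron, Lugosi and Massart (2013, Chapters 11 and 13). We also use the following three results.

- The unit ball of the Sobolev space $H^r[-1,1]$ has sup-norm $\epsilon$-entropy at most $C\epsilon^{-1/r}$ (Birman and Solomyak, 1967).
- Let $T=\sup_f|(P_n-P)f|$, where $|f|\le1$ and $Pf^2\le m$. Then $T\le2ET+C\sqrt{mx/n}+Cx/n$ with probability at least $1-e^{-x}$ (Bousquet's inequality; Boucheron et al., 2013, Chapter 12).
- For a Poisson process $\Xi$ with intensity $\nu$, $E\sum_{o\in\Xi}f(o,\Xi\setminus o)=\int Ef(o,\Xi)\,\nu(do)$ (Mecke's formula; Last and Penrose, 2017, Chapter 4).

**Proof of Lemma 1.** Suppose first that $|I|^{r-1/2}\|g^{(r)}\|_{L^2(I)}\le1$ on an interval $I$. Write $g=Q+f$, where $Q$ is the Taylor polynomial of degree $r-1$ at an endpoint. Then $|f|\le1$ and $\int_I|f'|\le1$. Since $\Lambda'(x+y)\le e^{|y|}\Lambda'(x)$ and $Q$ has at most $r$ monotone pieces,

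$$
\int_I|(\Lambda\circ g)'|\le e\int_I\Lambda'(Q)|Q'|+1\le er+1.
$$

Cut a general $I$ into consecutive pieces on which the supposed inequality is an equality, with one remainder. By Hölder's inequality, there are at most $1+|I|^{1-1/(2r)}(\int_I|g^{(r)}|^2)^{1/(2r)}$ pieces. For $I=\pm[\sqrt{j-1},\sqrt j]$ we have $|I|\le j^{-1/2}$ and $\int_I|g^{(r)}|^2\le L^2e^{j/2}$. This gives at most $Ck(\sqrt j)$ pieces. Sum over $j\le\lceil t^2\rceil$. ∎

**Lemma B.1.** *We have $P(\|X\|^2\ge j-1)\le m_j$. For $\epsilon\le1$, the sup-norm $\epsilon$-entropy of $\mathcal F$ on $S_j$ is at most $k_j/\epsilon$.*

*Proof.* For $t\ge1$, take a $1/t$-net of the sphere with at most $(3t)^d$ points. If $\|x\|\ge t$, then $x'\theta\ge t-1/(2t)$ for some point of the net. A union bound gives the first claim.

Now let $t=\sqrt j$. Rescaled from $[-t,t]$ to $[-1,1]$, the links have $H^r$ norm at most $Lt^re^{t^2/4}$. Their entropy is thus at most $Cte^{t^2/(4r)}\epsilon^{-1/r}$. On $[-t,t]$ we also have

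$$
|g(w)-g(\tilde w)|\le Le^{t^2/4}|w-\tilde w|^{1/2}. \tag{B.0}
$$

Covering the directions therefore adds only $C\{t^2+\log(1/\epsilon)\}$. ∎

**Lemma B.2.** *The function $\kappa$ is a probability density on $[0,\infty)$ with mean $3/(2H+1)$. Moreover $|b_l|\le16^H$, and $b_l=0$ for $l\ge2H-1$.*

*Proof.* The $\mathsf L_j$ are orthonormal for $e^{-u}du$, so $\int\kappa=1$. The recurrence $u\mathsf L_j=(2j+1)\mathsf L_j-(j+1)\mathsf L_{j+1}-j\mathsf L_{j-1}$ gives

$$
\int u\Big(\sum_jx_j\mathsf L_j\Big)^2e^{-u}du=\sum_j(j+1)(x_j-x_{j+1})^2.
$$

For $x_j=(H-j)_+$ this equals $H(H+1)/2$, while $\sum x_j^2=H(H+1)(2H+1)/6$. This gives the mean.

Since $\mathsf L_j=\sum_i\binom ji(-u)^i/i!$, the normalized sum has coefficients at most $2^H$ in absolute value in the basis $u^i/i!$. Squaring gives $|b_l|\le2^l4^H$ for $l\le2H-2$. ∎

**Oscillating links.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/3,2/3]$. Let $u_0=\min(1/2,1-2\eta)$. Divide an interval $I\subset[t,\infty)$ into $K\ge|I|$ equal cells, and let $\psi_i$ be $\psi$ rescaled to cell $i$. For $|x_i|\le u_0$, the link $g=\Lambda^{-1}\{(1+\sum_ix_i\psi_i)/2\}$ satisfies strict overlap, and

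$$
\|g\|_r^2\le C(K/|I|)^{2r}e^{-t^2/2}/t. \tag{B.1}
$$

For $|I|=1/t$, the right side equals $C\{K/k(t)\}^{2r}$.

**Lemma B.3.** *Let $\nu_z=\nu_0+\sum_{i\le K}\nu_{i,z_i}$ be finite measures of mass at least one. Suppose each $\nu_{i,z_i}$ is affine in $z_i$ and has mass at most $\lambda/(2N)$. Let $\mu_+$ and $\mu_-$ have the same first $p\ge4e\lambda$ moments. Any test between $z\sim\mu_+^{\otimes K}$ and $z\sim\mu_-^{\otimes K}$, based on $N$ draws from the normalized $\nu_z$, has error probabilities summing to at least*

$$
1-2K(2e\lambda/p)^{p+1}-o(1).
$$

*Proof.* A Poisson process of intensity $2N\nu_z$ supplies $N$ such draws with probability $1-o(1)$. It is a superposition of independent processes, one for each summand. Put $\nu=2N\nu_{i,z_i}$, with mass $|\nu|$. On configurations of $l$ points, the $i$th process has law

$$
\sum_{j\ge0}\frac{(-|\nu|)^j\nu^{\otimes l}}{j!\,l!}.
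$$

Terms with $j+l\le p$ are polynomials of degree at most $p$ in $z_i$, so their averages under $\mu_\pm$ agree. The two mixtures are thus within total variation $\sum_{j>p}(2\lambda)^j/j!\le2(2e\lambda/p)^{p+1}$. Sum over $i$. ∎

We use the lemma as follows. Suppose its error term vanishes and, with probability $1-o(1)$, the target lies in two intervals at distance $2s$ under the two priors. Then every estimator errs by at least $s$ with average probability at least $1/2-o(1)$.

**Lemma B.4.** *For every $p\ge1$ there are laws $\mu_\pm$ on $[1/4,4p^2]$ with the same first $p$ moments and mean at most $C$, such that*

$$
\Big|\int\frac{d(\mu_+-\mu_-)(z)}{z+y}\Big|\ge c\qquad(0\le y\le1).
$$

*Here $c$ and $C$ are absolute constants.*

*Proof.* With $T_p$ the Chebyshev polynomial, put

$$
\Pi(z)=T_p\{1-z/(2p^2)\}(z-\tfrac14)(z-\tfrac12)(z-\tfrac34).
$$

Its zeros are $1/4,1/2,3/4$ and

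$$
z_l=4p^2\sin^2\{(2l-1)\pi/(4p)\}\in[(2l-1)^2,4p^2],\qquad l\le p,
$$

where in this proof $\pi$ is the circle constant. Let the signed measure $\mu$ put mass $1/\Pi'(z)$ at each zero. Partial fractions give $\int(x-z)^{-1}d\mu(z)=1/\Pi(x)$. Expanding at infinity shows that $\mu$ annihilates polynomials of degree at most $p$. Taking $x=-y$ gives $|\int(z+y)^{-1}d\mu|\ge c$, since $T_p\{1+y/(2p^2)\}\le\cosh1$.

At a zero $\cos x$ of $T_p$, $|T_p'|=p/\sin x\ge p/x$. Hence $|\Pi'(z_l)|\ge z_l^3/\{64\pi(2l-1)\}$. At the other three zeros the Chebyshev factor lies in $[5/8,1]$, because $|T_p'|\le p^2$ on $[-1,1]$. Thus $\int z\,d|\mu|\le C$, and $|\mu|$ has mass between $c$ and $C$. Normalize the positive and negative parts of $\mu$. ∎

## Appendix C: Proofs of the Other Results

### Proof of Lemma 2

For a fixed class $\mathcal H\subset\mathcal F$ containing $\pi$, write

$$
\mathfrak R(U,\mathcal H)=E\sup_{h\in\mathcal H}\Big|n^{-1}\sum_i\xi_iU_i(h-\pi)(X_i)\Big|.
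$$

*Step 1: reduction to $\mathfrak R$.* Replace $\tilde D_i$ by $\pi(\tilde X_i)$ in step (iii) of Algorithm 1. By convexity, the supremum becomes $n^{-1}\sum_i\hat v_i\varphi(\pi(\tilde X_i))$. This differs from $P_n[U\alpha]$ by at most the first term of $\mathcal B(\hat v)$.

The weights $\hat v$ do not use the $\tilde D_i$. By symmetrization and contraction, the replacement therefore costs at most twice the second term of $\mathcal B(\hat v)$ in conditional expectation. Finally, $\mathcal B(\hat v)\le\mathcal B(\tilde U_1,\dots,\tilde U_n)+1/n$. Since $\varphi$ and $\varphi'$ are bounded and Lipschitz on the range of $\mathcal F$, symmetrization and contraction bound the total error by

$$
C\{n^{-1/2}+\mathfrak R(U,\mathcal H)\}. \tag{C.1}
$$

*Step 2: one shell.* Let $s_j=\sup_{h\in\mathcal H}P_n1_{S_j}(h-\pi)^2$, and write $\|\cdot\|_{n,q}$ for empirical norms. Hölder's inequality and $|h-\pi|\le1$ give

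$$
x:=\|U1_{S_j}\|_{n,2}\le\|U\|_{n,q}P_n(S_j)^\rho,\qquad 
y:=\sup_h\|U1_{S_j}(h-\pi)\|_{n,2}\le\|U\|_{n,q}s_j^\rho .
$$

By Lemma B.1, Dudley's bound given the sample is $Cn^{-1/2}\int_0^y(k_jx/\epsilon)^{1/2}d\epsilon\le C(k_jxy/n)^{1/2}$. Another use of Hölder's inequality yields

$$
\mathfrak R(U1_{S_j},\mathcal H)\le C(k_j/n)^{1/2}\|U\|_q(m_jEs_j)^{\rho/2}. \tag{C.2}
$$

Taking $U=1$ and $q=\infty$ gives $\mathfrak R(1_{S_j},\mathcal F)\le C(k_jm_j/n)^{1/2}$.

*Step 3: localization.* Combine the last bound with contraction and Bousquet's inequality. With probability $1-O(1/N)$, the first subsample satisfies

$$
\sup_{h\in\mathcal F}\big|(P_n-P)1_{S_j}\{(D-h)^2-(D-\pi)^2\}\big|\le\lambda_j\qquad(j\le J).
$$

Then $\pi\in\mathcal H$, and $P1_{S_j}(h-\pi)^2\le2\lambda_j$ for all $h\in\mathcal H$. Conditionally on that subsample, symmetrization and contraction give $Es_j\le C\lambda_j$. Insert this in (C.2), sum over $j$, and use (C.1). ∎

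### Proof of Lemma 3

By Lemma B.1, we can choose $C_2$ so that $P(X\in S)\le M_N\bar\Omega$. The hypothesis says that $\rho/\sigma^2\le1/(4r)$. Put $\varepsilon=0$ if this inequality is strict, and take $\varepsilon>0$ small otherwise. Choose $\chi$ with

$$
\frac{\rho}{(1+\varepsilon)\sigma^2}<\chi<\frac1{4r}.
$$

*Step 1: the mean of the matching weights.* Fix $\theta$ and drop it from the notation. Define the measure $Q(\cdot)=nE[Z1\{\cdot\}]$ and the function $F(w)=Q(W\le w)$. The function $F$ is continuous, so $s=F(W)$ has Lebesgue distribution on $[0,F(\infty)]$ under $Q$.

Let $f(s)$ be the $Q$-conditional mean of $\alpha(X)$ given $s$, and set $f=0$ beyond $F(\infty)$. Mecke's formula and (1) give

$$
\tilde\alpha_\theta(w):=E\hat\alpha_\theta(w)=nE[V1\{W>w\}\kappa(F(W)-F(w))]=\int_0^\infty\kappa(u)f(F(w)+u)\,du.
$$

In particular, $e_\theta:=\tilde\alpha_\theta(W_\theta)-\alpha(X)$ satisfies $|e_\theta|\le1/\eta$.

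*Step 2: the bias near the true index.* Let $\theta_*\in\Theta_N$ be nearest to $\theta_0$. Write $W=W_{\theta_*}$ and $\alpha(x)=\bar\alpha(x'\theta_0)$. Let $1\le t^2\le\lceil t_N^2\rceil$. For large $C_1$, (B.0) and the bound $P(\|X\|>\log N)\le N^{-2}$ give

$$
E[1\{|W|\le t\}|\alpha(X)-\bar\alpha(W)|]\le CN^{-2}.
$$

The event $|W|\le t$ corresponds to an interval $I_t$ of values of $s$. By Jensen's inequality, $\int_{I_t}|f-\bar\alpha\circ F^{-1}|\le CnN^{-2}$. By Lemma 1, $\bar\alpha\circ F^{-1}$ has variation at most $Ck(t)$ on the interior of $I_t$.

A shift by $u$ within an interval changes a function in $L^1$ by at most $u$ times its variation. The points that leave $I_t$ have measure at most $u$. Hence

$$
\int_{|W|\le t}|f(s+u)-\alpha(X)|\,dQ\le Cuk(t)+CnN^{-2}.
$$

Integrating against $\kappa$ and using (1), we obtain $E[1\{|W|\le t\}|e_{\theta_*}|]\le Ck(t)/(nH)$. Since $\chi<1/(4r)$, it follows from (2) that

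$$
E[\Omega_{\theta_*}e_{\theta_*}^2]\le C\sum_{j\le\lceil t_N^2\rceil}e^{\chi(t_N^2-j)}\frac{k(\sqrt j)}{nH}+CP(|W|>t_N)\le CM_N. \tag{C.3}
$$

*Step 3: sampling error.* Fix any $\theta$. Let $G$ be either $\hat\alpha_\theta^{(1)}$ or $\hat\alpha_\theta^{(1)}\hat\alpha_\theta^{(2)}$. Given the positions, the reference units have $Z=1$ independently, each with probability at least $\eta$. The number of nonzero terms in $\hat\alpha_\theta(w)$ is thus dominated by a sum of $2H$ geometric variables. Lemma B.2 gives $\sup_w\|G(w)\|_4\le(CH16^H)^2$.

Suppose $F(\tilde w)>F(w)+\log^2N$. Then $G(w)$ equals its version computed from the units in $(w,\tilde w]$, unless a reference sample has fewer than $2H$ units with $Z=1$ there. That version is independent of $G(\tilde w)$ and obeys the same moment bound. The exceptional probability is smaller than any power of $1/N$. Hence $|\mathrm{cov}(G(w),G(\tilde w))|\le N^{-2}$.

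For each $w$, the event $|F(W)-F(w)|\le\log^2N$ has probability at most $2\log^2N/(n\eta)$. For square integrable $h$, conditioning on the reference samples therefore gives

$$
\mathrm{var}\,P_n[hG(W)]\le Eh^2\Big\{\frac{\sup_wEG(w)^2}{n}+\sup_w\int|\mathrm{cov}(G(w),G(\tilde w))|\,dP_W(\tilde w)\Big\}\le N^{\delta-1}Eh^2.
$$

Here $\delta>0$ is as small as we wish if $c_0$ is small.

By (1), the statistics in step (ii) of Algorithm 2 are unbiased for

$$
\tau_\theta=E[1_SU\tilde\alpha_\theta],\qquad \Gamma_{\theta\vartheta}=E[\Omega_{\theta\vartheta}Z(e_\theta^2-e_\vartheta^2)].
$$

We have $E[1_SU^2]\le4(M_N\bar\Omega)^{2\rho}$ and $E\Omega_{\theta\vartheta}^2\le M_N\bar\Omega^3$. Also $NM_N\ge N^c$. For small $\delta$, Chebyshev's inequality shows that each of the bounds

$$
|\hat\tau_\theta-\tau_\theta|\le M_N^{1/2+\rho},\qquad |\hat\Gamma_{\theta\vartheta}-\Gamma_{\theta\vartheta}|\le M_N \tag{C.4}
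$$

fails with probability at most $N^{-c'}$. For the median of $l$ repetitions, this probability is at most $2^lN^{-c'l/2}$. A fixed large $l$ makes (C.4) hold for all $\theta,\vartheta$ with probability $1-O(1/N)$.

*Step 4: the selected index.* On that event, (C.3) gives $\max_\vartheta\hat\Gamma_{\theta_*\vartheta}\le CM_N$. Hence $\Gamma_{\hat\theta\theta_*}\le CM_N$. Using (C.3) and (1) again, with $\hat\theta$ held fixed in the expectation,

$$
E[\Omega_{\hat\theta\theta_*}e_{\hat\theta}^2]\le CM_N .
$$

For every $\theta$,

$$
1_S/\Omega_\theta\le\bar\Omega^\varepsilon\big\{1_S/\bar\Omega+e^{-(1+\varepsilon)\chi(t_N^2-W_\theta^2)_+}\big\}.
$$

Both terms in braces have $L^{1/(2\rho)}$ norm at most $CM_N^{2\rho}$. This is immediate for $\rho=0$. For $\rho>0$, use the bound on $P(X\in S)$ for the first term. For the second, sum the tail bound over $j-1\le W_\theta^2<j$ and use $(1+\varepsilon)\chi>\rho/\sigma^2$.

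Hölder's inequality now gives $E[1_SU^2/\Omega_\theta]\le C\bar\Omega^\varepsilon M_N^{2\rho}$. By Cauchy–Schwarz,

$$
|\tau_{\hat\theta}-\tau^{\rm out}|=|E[1_SUe_{\hat\theta}]|\le C\bar\Omega^{\varepsilon/2}M_N^{1/2+\rho}.
$$

With (C.4), this proves the lemma when $\varepsilon=0$. In the boundary case, (2) gives $M_N^{1/2+\rho}\asymp N^{-1/2}(\log N)^{-3/4+1/(8r)}$. The error is then $O(N^{-1/2})$ for small $\varepsilon$. ∎

### Proof of Theorem 2

The upper bound in (a), and the lower bounds $N^{-1/2}$, follow from Appendix A.

**Upper bound in (b).** Here $\alpha=\pi$. We use commuting convolution kernels, an idea of Goldenshluger and Lepski (2009), and compare pairs of models as in Cai and Low (2004). Write $\lessapprox$ for an inequality up to a power of $\log N$.

Let $\phi$ be the density of $X$, and put $\phi_j=e^{-j/(2\sigma^2)}$. Let $J=\lfloor\delta\log N\rfloor$ with $\delta$ small. Let $J_1$ be the largest integer with $e^{J_1/(8r)}\le N\phi_{J_1}$, so that $\phi_{J_1}\asymp N^{-4r/(4r+\sigma^2)}$.

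On the shells $j\le J$ use Algorithm 1. By Lemma 2, its error is $O(N^{-1/2})$ if $q>2$. If $q=2$, the error is $\lessapprox N^{-1/2+\delta/(8r)}$, which is below $N^{-\gamma_\omega}$ for small $\delta$. Omitting the shells $j>J_1$ costs $\lessapprox\phi_{J_1}^{1-1/q}\asymp N^{-\gamma_\omega}$.

For $J<j\le J_1$, put $h_j=e^{-j/(8r)}/(N\phi_j)$. Then $N^{-2}\le h_j\le e^{-j/(4r)}\le1/\log N$. Let $G_\theta$ be the uniform density on the slab

$$
\{y:|y'\theta|\le h_j,\ \|y-\theta\theta'y\|\le1/\log N\}.
$$

Put $G_{j\theta\vartheta}=G_\theta+G_\vartheta-G_\theta*G_\vartheta$. This kernel has $L^1$ norm at most $3$, supremum $\lessapprox1/h_j$, and support in $\|y\|\le4/\log N$. Within that distance of $S_j$ we have $\phi\asymp\phi_j$. From two subsamples of size $n\asymp N/\log N$, form

$$
T_{j\theta\vartheta}=\frac1{n^2}\sum_{i,l}U_i1_{S_j}(X_i)\,G_{j\theta\vartheta}(X_i-\tilde X_l)\,\frac{\tilde D_l}{\phi(\tilde X_l)}.
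$$

Its mean is $E[U1_{S_j}(G_{j\theta\vartheta}*\pi)(X)]$. By Young's inequality, each of the two conditional means of a summand has second moment at most $C\|U1_{S_j}\|_2^2$. The summand itself has second moment $\lessapprox\|U1_{S_j}\|_2^2/(h_j\phi_j)$. Since $\|U1_{S_j}\|_2\lessapprox\phi_j^\rho$,

$$
\mathrm{var}\,T_{j\theta\vartheta}\lessapprox\phi_j^{2\rho}\Big(\frac1N+\frac1{N^2h_j\phi_j}\Big)\le\frac{2\phi_j^{2\rho}e^{j/(8r)}}N .
$$

Let $\theta,\vartheta$ range over an $N^{-2}$-net, with $\theta_*$ the point nearest to $\theta_0$. On the support of $G_{\theta_*}$ we have $|y'\theta_0|\le2h_j$. By Lemma 1, the Lebesgue integral of $|\pi-G_{\theta_*}*\pi|$ over $\|x\|\le\sqrt j+2/\log N$ is $\lessapprox h_je^{j/(4r)}$. With $\delta_0$ the unit mass at zero,

$$
\pi-G_{j\theta\vartheta}*\pi=(\delta_0-G_\theta)*(\delta_0-G_\vartheta)*\pi .
$$

The two factors commute, and this function is bounded by $2$. If either $\theta$ or $\vartheta$ equals $\theta_*$, Cauchy–Schwarz therefore shows that the squared bias is $\lessapprox\phi_j^{2\rho+1}h_je^{j/(4r)}$. This is the order of the variance bound.

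For such pairs, $T_{\theta\vartheta}=\sum_{J<j\le J_1}T_{j\theta\vartheta}$ has root mean squared error

$$
\lessapprox N^{-1/2}\sum_{J<j\le J_1}\exp\Big\{j\Big(\frac1{16r}-\frac\rho{2\sigma^2}\Big)\Big\}.
$$

If the exponent is negative, this is $o(N^{-1/2})$. Otherwise it is $\lessapprox\phi_{J_1}^{1/2+\rho}\asymp N^{-\gamma_\omega}$.

Take entrywise medians over $C\log N$ disjoint repetitions. With probability $1-O(1/N)$, all entries in the row and column of $\theta_*$ are within twice this error of the target. The same is then true of $\min_\theta\max_\vartheta T_{\theta\vartheta}$, which we report.

**Lower bounds.** Let $\theta_0=e_1$, $I=[t,t+1/t]$ and $K=\lfloor k(t)/\log N\rfloor$. Put

$$
m=P(X_1\in I)\asymp e^{-t^2/(2\sigma^2)}/t,\qquad B=(m\log N)^{-1/q}\ge1.
$$

Use the score $\pi=(1+\sum_iz_i\psi_i)/2$ of (B.1). Let $Y(0)=0$ and $Y(1)\in\{0,B\}$, with $Y(1)=0$ for $X_1\notin I$. Then $\|g_0\|_r\to0$ and, for $q<\infty$, $E|Y(1)|^q\le1/\log N$. The cells have masses of order $m/K$, so $\lambda\asymp Nm/K$ in Lemma B.3.

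(a) On cell $i$, take $P(Y(1)=B\mid X)=1/\{2(1+z_i\psi_i)\}$. Then $P(D=1,Y=B\mid X)=1/4$, so the observed law is affine in $z_i$. With $a$ as in Appendix A, choose

$$
at^2=\log N+3\sqrt{\log N},\qquad p=\lceil\sqrt{\log N}\rceil .
$$

Then $\lambda\le e^{-2\sqrt{\log N}}$ and $N^c\le K\le N$, so the error term in Lemma B.3 vanishes.

Let $\mu_+$ and $\mu_-$ put mass $2^{-p}\binom{p+1}l$ at $lu_0/(p+1)$, for even and odd $l$ respectively. Their difference is a finite difference of order $p+1$, so the first $p$ moments agree.

The derivative of order $p+1$ of $z\mapsto1/(1+z\psi_i)$ has a constant sign. Where $\psi_i=1$, its size on $[0,u_0]$ is at least $(p+1)!\,2^{-p-2}$. The two prior means of $\Delta$ therefore differ by at least $c^pBm$. The prior standard deviations are $O(Bm/\sqrt K)$, which is negligible. Finally, $c^pBm\ge N^{-\gamma}e^{-C\sqrt{\log N}}$.

(b) Take $P(Y(1)=B\mid X)=1/2$ on $I$, so that the observed law is again affine in $z$. Let $p=1$, let $\mu_+$ be the unit mass at zero, and let $\mu_-$ be uniform on $\pm u_0$. Choose

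$$
t^2\{1/\sigma^2+1/(4r)\}=2\log N+2\log\log N.
$$

Then $K\lambda^2\le C/\log N$, so the error term vanishes.

Passing from $\mu_+$ to $\mu_-$ lowers the denominator of $\Delta_\omega$ by $x=u_0^2E\sum_i\psi_i^2/4\asymp m$, and lowers its numerator by $Bx/2$. Under $\mu_+$ we have $\Delta_\omega\le1/4$. The ratio therefore falls by at least $x(B/2-1/4)\ge cBm\ge N^{-\gamma_\omega}(\log N)^{-C}$. ∎

### Proof of Theorem 3

Carry out the relevant lower-bound construction of Theorem 2 along a sequence $N_1<N_2<\cdots$. Choose the sequence sparse enough, and $N_1$ large enough, that:

- the intervals $I$ are disjoint;
- the squared norms of the links sum to at most $L^2$;
- the $q$th moments sum to at most one, if $q<\infty$;
- the products $Bm$ have a small enough sum to keep $\Delta_\omega\le1/4$.

Combine the constructions into one law. It satisfies Assumptions 1–3, and its link is bounded and smooth. On each interval independently, choose $\mu_+$ or $\mu_-$ by a fair coin and draw the $z_i$. This defines a prior on laws.

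At sample size $N_l$, condition on the parameters of the other intervals and absorb those intervals into $\nu_0$. The previous proof gives a deterministic $s_l=N_l^{-\gamma-o(1)}$ such that the prior average of $P(|\hat\Delta_{N_l}-\Delta|\ge s_l)$ is at least $1/2-o(1)$. By the reverse Fatou lemma, some single law satisfies

$$
\limsup_lP(|\hat\Delta_{N_l}-\Delta|\ge s_l)\ge1/3.
$$

Since $N_l^{\gamma'}s_l\to\infty$ for every $\gamma'>\gamma$, the claim follows. The argument for $\Delta_\omega$ is the same. ∎

### Proof of Proposition 1

Use the two lower-bound constructions of Theorem 2 with

$$
p=1,\quad B=1,\quad t^2=14r\log N,\quad I=[t,2t],\quad K=N^3.
$$

The bound (B.1) tends to zero. Under the Cauchy law $m\asymp1/t$, and the cells have comparable masses. Thus $K\lambda^2=O(1/N)$, and the error term in Lemma B.3 vanishes. For each parameter, the two priors separate the target by at least $cm\asymp1/\sqrt{\log N}$. ∎
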